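# Restoring reversibility: effectiveness and composition are complete for coarsely observed feedback models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal models with a unique solution under every intervention satisfy three properties: effectiveness, composition and reversibility. Closest-world semantics and systems with several equilibria can violate the third. We determine exactly when such a violation can be attributed to coarse observation.

A complete table of counterfactuals on $n$ variables satisfies effectiveness and composition if and only if it is obtained from a uniquely solvable model by merging values, with all versions of an intervention giving the same visible outcome. It suffices to split each value into $2n-1$ hidden states, and some tables need $n$.

If the table also obeys the irrelevance statements of a directed graph, the model can be given that graph and the same exogenous variables. This can be far more expensive. For binary variables, exponentially many hidden *bits* per variable suffice, and exponentially many are necessary for a ring of AND gates.

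*Keywords:* Causality; Counterfactuals; Feedback; Causal relevance; Abstraction

## 1. Introduction

Galles and Pearl [6] based their axioms of causal relevance on three properties of counterfactuals: effectiveness, composition and reversibility. The first two are shared with Rubin's potential outcomes and with Lewis' closest-world semantics [12]. They are complete for recursive models with a given causal order [7], and this fact underlies the unification of the structural and counterfactual approaches.

The unification breaks down under feedback. Reversibility must be added to the axioms [9], Lewis' semantics does not enforce it [6, Section 4.5], and the two frameworks become incomparable [10] (see also [19]). Systems with several equilibria often violate reversibility, and formalisms more general than uniquely solvable equations have been developed [2,5,16].

Pearl [14, Section 7.3.1] suggests that such violations come from describing the state of a system too coarsely. We turn this suggestion into a precise question. Suppose that each observed value stands for several hidden states, that the hidden system has a unique solution under every intervention, and that the hidden details of an intervention never affect its visible outcome. Which counterfactuals can then be observed? We obtain three answers.

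1. The observable tables are exactly those satisfying effectiveness and composition (Theorem 5). In the worst case, the cost is between $\log_2 n$ and $\log_2 n+1$ hidden bits per variable (Theorems 5 and 7).
2. If the hidden system has a given causal graph, the only further constraints are the irrelevance statements that follow from path interception (Theorem 9).
3. Keeping the graph can require $2^{\lfloor n/6\rfloor}$ hidden bits in a single variable, even when all visible variables are binary and have at most two parents (Theorem 11).

The closest earlier result is that of Ibeling and Icard [11, Theorem 1]. They show that every Rubin model is an abstraction of one that a structural model can represent. Their low-level model may leave some versions of an intervention unspecified, and their Example 2 shows that specifying another version can destroy the abstraction. We require all versions to agree. This is the assumption that treatments have no hidden versions with different effects, and it makes composition necessary.

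Our notion of abstraction follows [1,17]. A recent preprint [20] also connects abstraction with composition, in the direction from a given low-level model to a high-level one. Forré and Mooij [5] handle several equilibria by attaching a solution function to every feedback loop. Theorem 9 shows that such systems are coarsely observed models of the ordinary, uniquely solvable kind.

Section 2 gives the definitions. Section 3 treats unrestricted models and Section 4 treats models with a given graph. Section 5 draws consequences for Lewis' counterfactuals and for causal and informational relevance.

## 2. Causal models, tables and refinements

Let $V$ be a set of $n\ge1$ endogenous variables and $U$ a finite set of exogenous variables. Domains are nonempty and, unless we say otherwise, may be infinite. A *world* is an assignment to $V$. An *intervention* $x$ is an assignment to a set $X\subseteq V$, and the variables of $V\setminus X$ are *free* under $x$.

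**Definition 1** (*Causal model*). A causal model $M$ has one equation $Y=f_Y(\cdot)$ for each $Y\in V$, where $f_Y$ is a function of $U$ and $V\setminus\{Y\}$. A *solution* of the submodel $M_x$ at $u$ is a world that extends $x$ and satisfies the equations of all free variables. We require exactly one solution for every $x$ and $u$.

**Definition 2** (*Table*). A table $T$ assigns a world $T_x(u)$ to every $x$ and $u$. We write $Y_x(u)$ for the value of $Y$ in that world. A table may have the following properties.

- *Effectiveness:* $T_x(u)$ extends $x$.
- *Composition:* if $W_x(u)=w$ for a set $W$ of free variables, then $T_{xw}(u)=T_x(u)$.
- *Reversibility:* if $Y_{xw}(u)=y$ and $W_{xy}(u)=w$ for distinct free variables $Y,W$, then $Y_x(u)=y$.

The solutions of a causal model form a table with all three properties [6].

**Definition 3** (*Refinement*). A refinement of $T$ is a causal model $M$ on the same variables and the same exogenous domains, together with a surjection $\pi_Y$ from the domain of each $Y\in V$ in $M$ onto its domain in $T$. Write $\pi$ for these maps applied coordinatewise. We require
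$$\pi(\text{the solution of } M_{x'} \text{ at } u)=T_{\pi(x')}(u)\tag{1}$$
for every $u$ and every intervention $x'$ in $M$.

We call $\pi(x')$ the *visible part* of $x'$, and $x'$ a *version* of $\pi(x')$. The elements of $\pi_Y^{-1}(y)$ are the *hidden states* of $y$. A refinement uses $b$ *hidden bits* if no value has more than $2^b$ hidden states.

For example, let two agents copy each other, so that $Y=W$ and $W=Y$, with values 0 (defect) and 1 (cooperate). Suppose that both defect when left alone. Forcing either to cooperate makes the other cooperate, so reversibility fails. Adding exogenous variables cannot repair this table, since the same three outcomes would then occur at every $u$.

Now split the value 1 into $1a$ and $1b$. Let $Y$ copy $W$, and let $W$ copy $Y$ with $1a$ and $1b$ exchanged. The only solution without intervention is $(0,0)$, and both versions of forced cooperation produce cooperation. This is a refinement.

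Our lower bounds use a generalization of this table. Given monotone Boolean equations, their *least-solution table* assigns to each intervention the least solution of the submodel. That solution is reached by setting the free variables to 0 and iterating the equations.

**Lemma 4.** *A least-solution table satisfies effectiveness and composition.*

**Proof.** Effectiveness holds by definition. Let $p$ be the least solution under $x$, let $w$ be the value of $W$ in $p$, and let $q$ be the least solution under $xw$. Since $p$ is also a solution under $xw$, we have $q\le p$.

For $Y\in W$ it follows that $f_Y(q)\le f_Y(p)=p_Y=q_Y$. For every other variable free under $x$, we have $f_Y(q)=q_Y$. The iteration under $x$ therefore never exceeds $q$, and so $p\le q$. □

## 3. Restoring reversibility

### 3.1. Completeness of effectiveness and composition

**Theorem 5.** *A table has a refinement if and only if it satisfies effectiveness and composition. In that case it has a refinement in which every value has $2n-1$ hidden states.*

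The bound does not depend on the domains. The hidden state of a variable will be a *tag*, and the free variables will try to share a tag that no fixed variable carries. The difficulty is that an intervention may impose any tag, so no tag can be reserved to mean "free". We overcome this with the symmetric chain rule for subsets [4,8].

**Lemma 6.** *To each $A\subseteq\{1,\dots,2n-1\}$ with $|A|<n$ one can assign an element $t(A)\in\{1,\dots,2n-1\}\setminus A$ so that $A\cup\{t(A)\}$ determines both $A$ and $t(A)$.*

**Proof.** For $0\le j\le 2n-1$, let $s_A(j)$ be the number of nonmembers of $A$ minus the number of members of $A$ among $1,\dots,j$. Then $s_A(0)=0$ and $s_A(2n-1)\ge1$. Let $t=t(A)$ be the first position at which $s_A$ attains its maximum $m$. Then $t\ge1$, $t\notin A$ and $s_A(t-1)=m-1$.

Put $B=A\cup\{t\}$. Before position $t$ we have $s_B=s_A\le m-1$. From position $t$ on we have $s_B=s_A-2\le m-2$. Hence $t-1$ is the last position at which $s_B$ attains its maximum, and $B$ determines $t$. □

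**Proof of Theorem 5.** *Necessity.* Let $M$ refine $T$, let $x'$ be a version of $x$, and let $p$ solve $M_{x'}$ at $u$. Since $p$ extends $x'$, Eq. (1) gives effectiveness. Suppose that $W_x(u)=w$. The value $w'$ of $W$ in $p$ is a version of $w$, and $p$ also solves $M_{x'w'}$. Thus $T_{xw}(u)=\pi(p)=T_x(u)$.

*Sufficiency.* A refined value is a pair consisting of a visible value and a tag in $\{1,\dots,2n-1\}$. We define the equations separately for each $u$, and suppress $u$.

For a refined intervention $F$, let $A(F)$ be the set of tags that occur in it. Its *candidate* $c(F)$ is the following refined world:

- the visible part of $c(F)$ is $T_{\pi(F)}$;
- the fixed variables keep the tags given by $F$;
- all free variables have the tag $t(A(F))$.

If there is a free variable then $|A(F)|<n$, so this is well defined. By effectiveness, $c(F)$ extends $F$.

Call $H$ a *predecessor* of $F$ if $F$ properly extends $H$ and $c(H)$ extends $F$. Each $F$ has at most one predecessor. Indeed, if $H$ is one, then
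$$A(F)=A(H)\cup\{t(A(H))\}.$$
By Lemma 6, $F$ determines the tag $t(A(H))$, and $H$ is obtained from $F$ by releasing exactly the variables with that tag.

By induction on the number of fixed variables, call $F$ *active* if it has no active predecessor. Say that $H$ *covers* $F$ if $H$ is active, $F$ extends $H$, and $c(H)$ extends $F$. A cover of $F$ must be $F$ itself or its predecessor, and exactly one of these is active. Thus
$$\text{every refined intervention has exactly one cover.}\tag{2}$$

For a refined world $p$, let $p-Y$ be the intervention that fixes all variables except $Y$ as in $p$. Define $f_Y(p-Y)$ to be the value of $Y$ in $c(H)$, where $H$ covers $p-Y$.

A refined world $p$ is itself an intervention. Let $H_p$ be its cover, so that $c(H_p)=p$. We claim that
$$p \text{ satisfies the equation of } Y \iff Y \text{ is free under } H_p.\tag{3}$$
If $Y$ is free under $H_p$, then $H_p$ covers $p-Y$, and the equation holds. Conversely, suppose that the equation holds and let $H$ cover $p-Y$. Then $c(H)=p$, so $H$ covers $p$, and $H=H_p$ by (2). The variable $Y$ is free under $H$ because it is free under $p-Y$. This proves (3).

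By (3), $p$ solves $M_F$ exactly when $p$ extends $F$ and every variable free under $F$ is free under $H_p$. Since $p$ extends $H_p$, this says that $H_p$ covers $F$. Let $H$ be the cover of $F$. Every solution $p$ then has $H_p=H$ and so equals $c(H)$. Conversely, $H$ covers $c(H)$, so $c(H)$ is a solution. Hence $M$ is a causal model.

Finally, $T_{\pi(H)}=\pi(c(H))$ extends $\pi(F)$, which extends $\pi(H)$. Composition gives $T_{\pi(F)}=T_{\pi(H)}$, which is Eq. (1). □

### 3.2. Why $n$ hidden states are needed

**Theorem 7.** *For each $n\ge2$ there is a table on $n$ binary variables, satisfying effectiveness and composition, such that in every refinement some value has at least $n$ hidden states.*

**Proof.** Let each variable be the conjunction of all the others, and take the least-solution table. Suppose that all fixed variables are set to 1. A single free variable then takes the value 1, whereas two free variables both take the value 0.

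In a refinement, let $B_Y$ be the set of hidden states of the value 1 of $Y$. We may assume that these sets are finite. Choose a world $p$ uniformly from $\prod_Y B_Y$. By (1), $f_Y(p-Y)\in B_Y$, so the equation of $Y$ holds at $p$ with probability $1/|B_Y|$.

No two equations hold at the same $p$. Otherwise $p$ would solve a submodel with two free variables and give both the visible value 1. Hence $\sum_Y 1/|B_Y|\le1$, and some $|B_Y|$ is at least $n$. □

This counting argument is the one familiar from hat-guessing puzzles.

## 4. Restoring reversibility within a causal graph

### 4.1. Causal graphs as irrelevance maps

In the model of Theorem 5, every equation may read every other variable. An investigator who has drawn a causal graph will want the hidden mechanisms to follow its arrows.

Let $G$ be a directed graph on $U\cup V$ with no self-loops and no arrows into $U$. Cycles are allowed. A model *has graph $G$* if each $f_Y$ depends only on the parents of $Y$ in $G$.

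**Definition 8.** A table *respects* $G$ if the following holds for every $X\subseteq V$ and $Y\in V\setminus X$. As a function of $(x,u)$, the value $Y_x(u)$ depends only on those variables of $X\cup U$ from which there is a directed path to $Y$ with no further variable in $X$.

This is the implication from path interception to causal irrelevance used in [6, Section 4.7], with exogenous sources included. In the language of potential outcomes, it imposes the exclusion restrictions of $G$. A least-solution table respects the graph of its equations, because the stated condition holds at each step of the iteration.

**Theorem 9.** *A table has a refinement with graph $G$ if and only if it satisfies effectiveness and composition and respects $G$. If there are $N$ variables in $U\cup V$, each with at most $d$ values, then $2^n n^2(1+N\log_2 d)$ hidden bits suffice.*

The exogenous variables and their arrows are unchanged, so any independence assumptions about them are retained.

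### 4.2. Proof of Theorem 9

Call a nonempty set $S\subseteq V$ a *loop* if it induces a strongly connected subgraph of $G$. Single variables count as loops. Let $\partial S$ be the set of variables outside $S$, endogenous or exogenous, that have a child in $S$.

Suppose that $T$ respects $G$. When all of $V\setminus S$ is held fixed, the outcome on $S$ is a function $g_S$ of the values of $\partial S$ alone. Call an assignment *settled on $S$* if its values on $S$ are those that $g_S$ prescribes for its values on $\partial S$. The functions $g_S$ play the role of the loop functions of Forré and Mooij [5].

**Lemma 10.** *Let $T$ satisfy effectiveness and composition and respect $G$. A world $p$ extending $x$ equals $T_x(u)$ if and only if $(p,u)$ is settled on every loop of free variables.*

**Proof.** Suppose that $p=T_x(u)$ and that $S$ is such a loop. By composition, fixing all of $V\setminus S$ as in $p$ leaves the outcome unchanged. So $(p,u)$ is settled on $S$.

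Conversely, suppose that $(p,u)$ is settled on every such loop. List the strongly connected components of the subgraph induced by the free variables in topological order. For each component $S$, the set $\partial S$ consists of exogenous variables, fixed variables and members of earlier components. Both $p$ and $T_x(u)$ are settled on $S$, so by induction they agree on every component. □

**Proof of Theorem 9.** *Necessity.* Effectiveness and composition follow from Theorem 5. Fix $X$ and a free variable $Y$. Let $A$ consist of $Y$ and the free variables that reach $Y$ through free variables.

In a model with graph $G$, the equations of $A$ involve only $A$ and $\partial A$. They have one solution for each value of $\partial A$, because they are the equations of a submodel. The solution for $Y$ therefore depends only on $\partial A$, which is the set allowed by Definition 8. Two visible assignments that agree on $\partial A$ have versions that agree on $\partial A$. By (1), the table respects $G$.

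*Sufficiency.* A refined value consists of a visible value and a list of registers. The visible value of $Y$ obeys the equation $Y=g_{\{Y\}}(\cdot)$, applied to the visible values of its parents. Registers never influence visible values. Their purpose is to eliminate unwanted solutions.

For each loop $S$ with $|S|\ge2$, choose a closed walk
$$Y_0\to Y_1\to\cdots\to Y_\ell=Y_0$$
that stays in $S$, visits all of $S$, and has length $\ell\le n^2$. For $1\le i\le\ell$, give the variable $Y_i$ two registers: a record $r_i$ and a bit $b_i$. Different loops and different visits use different registers.

The record $r_i$ assigns visible values to all parents of $Y_1,\dots,Y_i$. Its equation copies $r_{i-1}$ and adds the current visible values of those parents of $Y_i$ that are not yet listed. Here $r_0$ is empty, and exogenous values count as visible. Every member of $S$ is a parent of its successor on the walk, so $r_\ell$ is an assignment to $S\cup\partial S$.

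The bits obey
$$b_1=b_\ell,\qquad b_i=b_{i-1}\quad(1<i<\ell),\qquad
b_\ell=\begin{cases}0&\text{if } r_\ell \text{ is settled on } S,\\ 1-b_{\ell-1}&\text{otherwise.}\end{cases}\tag{4}$$
In the last equation, $r_\ell$ stands for the right-hand side of its own equation. Each variable thus reads only its parents, and the system has graph $G$.

Fix $u$, a refined intervention $x'$, and a visible world $p$ extending $\pi(x')$. We count the ways to fill in the registers. The registers of different loops do not interact, so we consider one loop $S$.

1. *Some variable of $S$ is fixed.* Its registers are constants. The remaining records are determined in order of their index. The cycle of equations (4) is cut at a constant, so the remaining bits are determined too. There is exactly one filling, whatever values the intervention has put in the registers.
2. *All variables of $S$ are free.* Then $r_\ell$ is the restriction of $(p,u)$ to $S\cup\partial S$. If this is settled on $S$, the only filling has all bits equal to 0. Otherwise (4) gives $b_\ell=1-b_\ell$, and there is no filling.

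The visible equations say that $(p,u)$ is settled on each free singleton. Consequently, solutions of $M_{x'}$ correspond one-to-one to visible worlds that extend $\pi(x')$ and are settled on all loops of free variables. By Lemma 10, the only such world is $T_{\pi(x')}(u)$. This proves both unique solvability and Eq. (1).

There are at most $2^n$ loops. Each contributes at most $n^2$ pairs of registers, and each pair has at most $2d^N$ values. This gives the stated bound. □

### 4.3. Why exponentially many bits are needed

The construction above spends registers on every loop. In view of Theorem 5, one might expect that a short tag, or a short record of past values, could replace them. The next theorem rules this out.

**Theorem 11.** *For each $L\ge1$ there is a table on $n=3L$ binary variables that satisfies effectiveness and composition and respects a graph $G$ of in-degree at most two, such that in every refinement with graph $G$ some value has at least*
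$$2^{\,2^{\lfloor L/2\rfloor}}$$
*hidden states.*

The proof extracts from a refinement a way of summarizing $2^L$ items so that an item different from all of them can be named from the summary. This task is related to the missing item problem for data streams [18].

**Proof.** Take the least-solution table of the equations
$$A_i=Y_i,\qquad B_i=Y_i,\qquad Y_{i+1}=A_i\wedge B_i\qquad(0\le i<L),$$
where $Y_L=Y_0$, and let $G$ be their graph. If for each $i$ we fix one of $A_i,B_i$ at 1 and leave everything else free, the free variables form a cycle of copies. Therefore
$$\text{under any such intervention, all free variables take the value } 0.\tag{5}$$

Consider a refinement with graph $G$. Let $H_i$ be the set of hidden states of the value 1 of $Y_i$, so that $H_L=H_0$. For $i<L$ and $y,z\in H_i$, define
$$y*z=f_{Y_{i+1}}\big(f_{A_i}(y),\,f_{B_i}(z)\big).$$
Applying (1) to interventions with one free variable shows that $f_{A_i}(y)$, $f_{B_i}(z)$ and $y*z$ all have visible value 1. Thus $y*z\in H_{i+1}$.

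For $w\in H_i$, define its set of *origins* $O_i(w)\subseteq H_0$ by
$$O_0(w)=\{w\},\qquad O_{i+1}(w)=\bigcup_{y*z=w}\big(O_i(y)\cup O_i(z)\big).$$
We need two facts about origins.

(a) *If $i+j\le L$, then for any $2^j$ elements of $H_i$, not necessarily distinct, some element of $H_{i+j}$ has all of their origins among its own.* To obtain it, combine the elements in pairs with $*$, and repeat this $j$ times.

(b) *No $w\in H_0$ belongs to $O_L(w)$.* Suppose that one does. Then there are $y_i,z_i\in H_i$ with $y_0=y_L=w$ such that each $y_{i+1}$ equals $y_i*z_i$ or $z_i*y_i$. In the first case, fix $B_i$ at $f_{B_i}(z_i)$ and give $A_i$ the value $f_{A_i}(y_i)$. In the second case, exchange the roles of $A_i$ and $B_i$. Give each $Y_i$ the value $y_i$. The resulting world solves the submodel, and all its visible values are 1. This contradicts (1) and (5).

Put $h=\lfloor L/2\rfloor$ and $r=2^h$. Assume, for a contradiction, that $|H_i|<2^r$ for all $i$.

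Let $R$ be any nonempty subset of $H_0$. By (a), every $r$-tuple of elements of $R$ lies in $O_h(w)$ for some $w\in H_h$. Hence
$$\sum_{w\in H_h}|O_h(w)\cap R|^r\ \ge\ |R|^r .$$
The sum has fewer than $2^r$ terms, so some $O_h(w)$ contains more than half of $R$.

Apply this first to $R=H_0$, and then repeatedly to the part of $H_0$ not yet covered. Since $|H_0|<2^r$, after at most $r$ steps we have elements of $H_h$ whose origins cover $H_0$. We have $r\le 2^{L-h}$, so (a) gives some $w\in H_L$ with $O_L(w)=H_0$. This contradicts (b). □

Together, Theorems 9 and 11 show that the worst-case cost of keeping the graph is $2^{\Theta(n)}$ hidden bits, for binary variables and $|U|=O(n)$.

### 4.4. Keeping only the ancestral relations

The exponential cost comes from path interception inside feedback loops. It disappears if we only preserve which variables are ancestors of which.

Let $G^+$ be obtained from $G$ as follows. For each strongly connected component $K\subseteq V$ and each $Y\in K$, draw an arrow to $Y$ from every other variable of $K\cup\partial K$. The graphs $G$ and $G^+$ have the same ancestral relations.

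**Corollary 12.** *Let $T$ satisfy effectiveness and composition and respect $G$, and let $s$ be the size of the largest strongly connected component of $G$. Then $T$ has a refinement with graph $G^+$ in which each value has at most $2s-1$ hidden states.*

**Proof.** For each component $K$, hold all of $V\setminus K$ fixed and consider further interventions inside $K$. Their outcomes form a table on $K$ that depends on the outside only through $\partial K$. Refine this table by Theorem 5, with the visible values of $\partial K$ in the role of $u$.

The combined equations have graph $G^+$. Under any intervention $x'$ they can be solved uniquely, one component at a time in topological order. By composition, $T_{\pi(x')}(u)$ agrees on each $K$ with the table of $K$, evaluated at its own values on $\partial K$. Induction on the components now gives (1). □

## 5. Consequences

### 5.1. Lewis' counterfactuals

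Halpern [9] axiomatizes causal models with finite domains by propositional logic, the requirement that each counterfactual have exactly one value, and the three properties of Definition 2. Let $\mathrm{AX}^-$ be this system without reversibility.

**Corollary 13.** *For finite domains, a Boolean combination of statements $Y_x(u)=y$ holds in every table that has a refinement if and only if it is provable in $\mathrm{AX}^-$.*

**Proof.** The truth assignments that satisfy the axioms of $\mathrm{AX}^-$ are the tables with effectiveness and composition. Apply Theorem 5 and the completeness of propositional logic. □

Thus uniquely solvable equations impose no further properties on coarsely observed counterfactuals, even under feedback. They also represent every finite closeness ordering.

**Corollary 14.** *Let the domains be finite, and let closeness to the actual world be a total preorder on all worlds. There is a causal model, with $2n-1$ hidden states per value, that has the following property. For every $x$ and every version $x'$ of $x$, the closest worlds extending $x$ are exactly the visible parts of the solutions of $M_{x'}$, as $u$ varies.*

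**Proof.** Let $u$ range over the linear orders obtained by breaking ties, and let $T_x(u)$ be the first world in $u$ that extends $x$. This table satisfies effectiveness and composition. Each $T_x(u)$ is a closest world extending $x$, and each such world is $T_x(u)$ for some $u$. Apply Theorem 5. □

### 5.2. Causal relevance

Write $(X\not\to Y\mid Z)$ if changing $X$ never changes $Y$ when $Z$, and possibly other variables, are held fixed. Of the five relevance axioms proved in [6, Section 4.4], four do not use reversibility, and so they remain valid for coarsely observed variables. The fifth is Axiom 4.5.1:
$$(X\not\to Y\mid ZW)\ \&\ (X\not\to W\mid ZY)\ \Rightarrow\ (X\not\to YW\mid Z).$$

This axiom does not survive. Take binary variables with equations $X=0$, $Y=W$ and $W=Y$. When both $Y$ and $W$ are free, select the solution $Y=W=X$. The resulting table satisfies effectiveness and composition, so it has a refinement. With $Z=\emptyset$, both premises hold and the conclusion fails.

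A variable can therefore control a feedback loop in a uniquely solvable model while having no visible direct effect on any member of the loop.

### 5.3. Informational relevance

Finite causal models with independent exogenous variables satisfy the $d$-separation criterion even when their graphs are cyclic. This result is due to Pearl and Dechter [15]. The solvability condition it needs is discussed in [3,13], and Definition 1 meets it.

When $G$ is acyclic, the criterion also applies to the visible variables. Indeed, all loops are then singletons, so by Lemma 10 the visible table is itself that of a model with graph $G$.

With feedback, the criterion can fail for the visible variables. Let $G$ be the cycle $X_1\to X_2\to X_3\to X_4\to X_1$, with an independent fair bit $U_i$ pointing to each $X_i$. Let $X_i$ be a pair of bits $(s_i,e_i)$ with equations $s_i=s_{i-1}$ and $e_i=U_i$. In the absence of intervention, select the solution in which every $s_i$ equals $U_1\oplus U_3$. All other submodels have a unique solution.

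This table satisfies the hypotheses of Theorem 9, so it has a finite refinement with graph $G$. The set $\{X_2,X_4\}$ $d$-separates $X_1$ from $X_3$. Yet, given the visible values of $X_2$ and $X_4$, the bit $e_1$ is uniform and determines $e_3$. Hidden detail that is irrelevant to every visible outcome of an intervention can still be needed for conditioning.

## 6. Conclusion

What does the assumption of a unique solution imply about the counterfactuals we observe? If the observed values are the full states of the variables, it implies reversibility. If they are summaries that suffice to predict the visible outcome of every intervention, it implies only effectiveness, composition and the exclusion restrictions of the causal graph. In this sense the agreement between the structural and counterfactual frameworks extends to feedback. Reversibility survives as a constraint on hidden memory: logarithmically many bits remove it in general, but exponentially many can be needed to remove it within a given graph.

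Three limitations should be noted. The bounds are tight only up to one bit without a graph, and up to the constant in the exponent with one. Irrelevance statements that do not follow from the graph are preserved for visible values, but not necessarily for hidden states.

Finally, a refinement does not explain how its solution is reached. Suppose that the visible equations have a solution that the table does not select. By (1), updating variables one at a time from any version of that solution never changes a visible value. Theorems 5 and 9 therefore restore the uniqueness of solutions, but not their global stability.
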